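\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\wh}{\widehat}

\title{Sharp dimension-free bounds on the negative spectrum\\ of hit-and-run and Gibbs sweeps in random order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hit-and-run and the random scan Gibbs sampler have positive Markov operators. We determine how much of this property is lost if the directions are drawn without replacement, that is, if one sweeps through a uniformly random orthonormal basis or through the coordinates in uniformly random order. For both algorithms the infimum of the spectrum, taken over all dimensions and densities, equals
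\[
1-\max_{t>0}\,(1+1/t)(1-e^{-t})=-0.29842\ldots.
\]
We also show that such a sweep increases the spectral gap per update by a factor of at most $e-1$, and that no smaller factor works in all dimensions. Both bounds come from one inequality for symmetrized products of self-adjoint contractions. For orthogonal projections it replaces the bound $-1/3$ of Sun, Luo and Ye by the best constant that is independent of the number of factors.
\end{abstract}

\section{Introduction}

Many algorithms for sampling from a distribution $\pi$ on $\R^d$ move along one line at a time. Given a direction $\theta$, the state is resampled from $\pi$ conditioned on the line through it in this direction. We write $P_\theta$ for the Markov operator of this move on $L_2(\pi)$. If $\theta$ is uniform on the sphere, one obtains the operator $H=\E P_\theta$ of hit-and-run. If $\theta$ is a uniformly chosen coordinate vector, one obtains the operator $G$ of the random scan Gibbs sampler. Rudolf and Ullrich \cite{RU13} proved that $H$, $G$ and several related operators are positive; for $G$ this goes back to \cite{LWK95}. Hence these chains have no negative spectrum and need not be made lazy.

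In practice one often avoids the repetition of directions. The random permutation Gibbs sampler, see e.g.\ \cite{RS97}, updates every coordinate once, in a uniformly random order. The analogue for hit-and-run is to run through a uniformly random orthonormal basis, as is done for slice sampling in \cite{HHL15}. We denote the operators of these sweeps by $\wh G$ and $\wh H$. They are still self-adjoint, so one may ask whether the positivity results extend to them and, if not, by how much they fail.

We show that positivity fails for a Gaussian density in every dimension $d\ge2$, and we find the exact size of the failure. Let
\[
\kappa=\max_{t>0}\Big(1+\frac1t\Big)(1-e^{-t})=1.29842\ldots.
\]
For every dimension and every density, the spectra of $\wh H$ and $\wh G$ lie in $[1-\kappa,1]$. The value $1-\kappa$ is approached as $d\to\infty$ by Gaussian densities whose covariance has condition number less than $3$.

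The same argument controls the other end of the spectrum. For a self-adjoint Markov operator $P$, let $\gap(P)$ be the infimum of $\scalar{(I-P)f}{f}$ over all $f\in L_2(\pi)$ with mean zero and norm one. We prove that
\[
\gap(\wh H)\le(e-1)\,d\,\gap(H)\qquad\text{and}\qquad
\gap(\wh G)\le(e-1)\,d\,\gap(G).
\]
Since a sweep consists of $d$ updates, this limits what can be gained by sampling directions without replacement. In both inequalities, $e-1$ is the best constant that does not depend on $d$. We do not determine the best constants for a fixed dimension.

The closest earlier results come from optimization. Sun, Luo and Ye \cite{SLY20} proved that the expected iteration matrix of randomly permuted block coordinate descent for a positive definite quadratic has its eigenvalues in $(-1/3,1)$. This is the key step in their analysis of randomly permuted ADMM. Their matrix is a symmetrized product of orthogonal projections, and $-1/3$ is the best lower bound for such products that we are aware of. For the spectral gap, the factor $2$ in place of $e-1$ holds for every fixed order of the updates. It follows from the quantum union bound \cite{Ga15,OV22}; see \cite{Kw26}, and see \cite{GM24} for further comparisons of scans. The number $e-1$ was found by G\"urb\"uzbalaban, Ozdaglar, Vanli and Wright \cite[Prop.~4.3]{GOVW20} as a limiting ratio of convergence rates for one family of quadratics. Our examples use the same permutation invariant matrices, which were also studied in \cite{RS97,LW19}. Symmetrized products under a constraint on the sum of the factors are the subject of the Recht--R\'e conjecture, see \cite{RR12,LL20}.

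What is new here is that this family is extremal among all families of projections, at both ends of the spectrum. The proof starts from an induction over the factors, as in \cite{SLY20}. We generate the random order by independent clocks with a non-uniform density and compensate for the density by relaxing the projections. The density is then chosen such that a single square gives the sharp bound. The method applies to all self-adjoint updates with spectrum in $[1-\alpha,1]$, where $0<\alpha<2$, and gives the optimal dimension-free lower bound on the spectrum for each $\alpha$. In particular, it covers sweeps of the positive slice samplers and Metropolis algorithms of \cite{RU13}.

\section{The inequality}\label{sec:ineq}

Let $T_1,\dots,T_n$ be bounded self-adjoint operators on a real Hilbert space. Their \emph{symmetrized product} is
\[
\Sym(T_1,\dots,T_n)=\frac1{n!}\sum_{\sigma}T_{\sigma(n)}\cdots T_{\sigma(1)},
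\]
where the sum is over all permutations of $[n]=\{1,\dots,n\}$. It is self-adjoint, and it is a contraction if every $T_i$ is one. We write $A\le B$ if $B-A$ is positive.

For $0<\alpha<2$ and $s\ge0$ let
\[
\varphi_\alpha(s)=s\int_0^\alpha e^{(1-s)x}\,\dint x .
\]
Throughout the paper we write $t=s-1$. We use the abbreviations
\[
m_0=\int_0^\alpha e^{-tx}\,\dint x,\qquad
m_1=\int_0^\alpha x\,e^{-tx}\,\dint x,\qquad
\eta(y)=\int_0^1(1-z)\,e^{yz}\,\dint z=\frac{e^y-1-y}{y^2}.
\]
A substitution gives $m_1=\alpha^2e^{-\alpha t}\eta(\alpha t)$, and integration by parts gives $m_0-tm_1=\alpha e^{-\alpha t}$. Therefore
\begin{equation}\label{eq:phi}
\varphi_\alpha'(s)=m_0-sm_1=\alpha e^{-\alpha t}\big(1-\alpha\,\eta(\alpha t)\big),
\qquad
\varphi_\alpha(s)-s\varphi_\alpha'(s)=s^2m_1 .
\end{equation}
The function $\eta$ is strictly increasing and unbounded, and $\eta(0)=1/2<1/\alpha$. So there is a unique $s_\alpha>1$ such that $\varphi_\alpha$ is strictly increasing on $[0,s_\alpha]$ and strictly decreasing afterwards. We put
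\[
\kappa_\alpha=\varphi_\alpha(s_\alpha)=\max_{t>0}\Big(1+\frac1t\Big)(1-e^{-\alpha t}).
\]
Large values of $t$ show that $\kappa_\alpha>1$. For $\alpha=1$ we write $\varphi=\varphi_1$ and $\kappa=\kappa_1$. In this case the maximum is attained at the positive solution of $e^t=1+t+t^2$, so that $s_1=2.7932\ldots$.

\begin{theorem}\label{thm:main}
Let $0<\alpha<2$ and let $T_1,\dots,T_n$ be self-adjoint with $(1-\alpha)I\le T_i\le I$. Put
\[
S=\Sym(T_1,\dots,T_n)\qquad\text{and}\qquad N=\frac1\alpha\sum_{i=1}^n(I-T_i).
\]
Assume that $s\in[1,s_\alpha]$, or that $\alpha\le1$ and $s\in[0,1)$. Then
\begin{equation}\label{eq:main}
I-S\;\le\;\varphi_\alpha(s)\,I+\varphi_\alpha'(s)\,(N-sI).
\end{equation}
In particular, $S\ge(1-\kappa_\alpha)I$. If $\alpha\le1$, then also $I-S\le(e^\alpha-1)N$.
\end{theorem}

For the rest of this section we fix $\alpha$ and $s$ as in the theorem. We first construct the distribution of the clocks. Its tail function is
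\[
R(x)=\Big(\frac1{m_1}\int_x^\alpha(z-x)\,e^{-tz}\,\dint z\Big)^{1/2},\qquad x\in[0,\alpha].
\]

\begin{lemma}\label{lem:density}
The function $R$ is smooth on $[0,\alpha]$ and $q=-R'$ is a probability density. With $c=2q(0)-s$ the following holds on $[0,\alpha]$.
\begin{enumerate}
\item[(a)] $2q(x)^2-2q'(x)R(x)=e^{-tx}/m_1$.
\item[(b)] $c=\varphi_\alpha'(s)/m_1\ge0$.
\item[(c)] $q\ge1/2$.
\item[(d)] $2q'+tq\ge-cq$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=t(\alpha-x)$. A substitution shows that
\[
R(x)=\frac{\alpha-x}{\alpha}\Big(\frac{\eta(y)}{\eta(\alpha t)}\Big)^{1/2}.
\]
Hence $R$ is smooth with $R(0)=1$ and $R(\alpha)=0$. Differentiating $R^2$ gives
\begin{equation}\label{eq:qR}
2q(x)R(x)=\frac1{m_1}\int_x^\alpha e^{-tz}\,\dint z .
\end{equation}
So $q\ge0$, and $q$ is a probability density. A second differentiation gives (a). At $x=0$ we get $2q(0)=m_0/m_1$, and (b) follows from \eqref{eq:phi} and $s\le s_\alpha$.

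Let $\mu(y)=\int_0^1e^{yz}\,\dint z$ and $\Lambda=\mu^2/\eta$. Then \eqref{eq:qR} yields
\begin{equation}\label{eq:q}
4q(x)^2=\frac{\Lambda(y)}{\alpha^2\eta(\alpha t)}
\qquad\text{and thus}\qquad
\frac{2q'(x)}{q(x)}=-t\,\frac{\Lambda'(y)}{\Lambda(y)} .
\end{equation}
From $\mu(y)^2=e^y(\eta(y)+\eta(-y))$ and $e^y\eta(-y)=\mu(y)-\eta(y)$ we obtain
\[
\Lambda(y)=e^y\Big(1+\frac{\eta(-y)}{\eta(y)}\Big)=e^y-1+\frac{\mu(y)}{\eta(y)} .
\]
By the first expression, $e^{-y}\Lambda(y)$ is decreasing on $\R$. The ratio $\eta(y)/\mu(y)$ is the mean of $1-z$ under the density proportional to $e^{yz}$ on $[0,1]$. Its derivative is minus the variance of $z$. So $\Lambda$ is increasing by the second expression. Together, $0\le\Lambda'/\Lambda\le1$.

Suppose that $t\ge0$. Then $\Lambda(y)\ge\Lambda(0)=2$, and $\alpha\eta(\alpha t)\le1$ by \eqref{eq:phi}. Now \eqref{eq:q} gives $4q^2\ge2/\alpha\ge1$ and $2q'+tq\ge0$, which proves (c) and (d).

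Suppose that $t<0$, so that $\alpha\le1$. Then $q'\ge0$ by \eqref{eq:q}, and $2q(0)=m_0/m_1\ge1/\alpha\ge1$. This proves (c). Since $t+c=2q(0)-1\ge0$, it also proves (d).
\end{proof}

In the next two lemmas we assume that $T_i=I-\alpha Q_i$ with orthogonal projections $Q_i$, so that $N=\sum_iQ_i$. Let $\tau_1,\dots,\tau_n$ be independent random times with density $q$. They are almost surely distinct and lie in $(0,\alpha)$. Put
\[
\beta(x)=\frac1{2q(x)} .
\]
Fix a vector $f$. For $x\in[0,\alpha]$, let $v(x)$ be the vector obtained from $f$ by applying the operators $I-\beta(\tau_j)Q_j$ with $\tau_j\le x$, in increasing order of the times. Let $v_i(x)$ be defined in the same way, but with the index $i$ left out. The process $v_i$ is independent of $\tau_i$. Moreover, $v_i(x)=v(x)$ for $x<\tau_i$, and $v_i(\tau_i)=v(\tau_i-)$. We define
\[
u_i(x)=Q_iv_i(x)\qquad\text{and}\qquad h(x)=\sum_{i=1}^n\E\norm{u_i(x)}^2 .
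\]
Note that $h(0)=\scalar{Nf}{f}$.

\begin{lemma}\label{lem:first}
We have $\scalar{(I-S)f}{f}\le\int_0^\alpha h(x)\,\dint x$.
\end{lemma}

\begin{proof}
For $J\subset[n]$ and $x\in[0,\alpha)$, consider the product of the operators $I-2\beta(\tau_j)Q_j$, $j\in J$, in which earlier times act first. Let $Y_J(x)$ be its expectation given that $\tau_j>x$ for all $j\in J$. Under this condition the times are independent with density $q/R(x)$ on $(x,\alpha)$. We expand the product and use $2\beta q=1$ to obtain
\[
Y_J(x)=\sum_{k\ge0}\frac{(-p)^k}{k!}
\sum_{\substack{j_1,\dots,j_k\in J\\ \text{distinct}}}Q_{j_k}\cdots Q_{j_1},
\qquad p=\frac{\alpha-x}{R(x)} .
\]
In a uniformly random permutation, $k$ given indices appear in a given order with probability $1/k!$. Hence $Y_J(x)$ is the symmetrized product of the operators $I-pQ_j$, $j\in J$. In particular, $Y_{[n]}(0)=S$. By Lemma~\ref{lem:density}(c) we have $0<p\le2$, so every $Y_J(x)$ is a self-adjoint contraction.

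Let $x_1<\dots<x_n$ be the ordered times, let $i_1,\dots,i_n$ be the corresponding indices, and let $x_0=0$. Let $\mathcal F_k$ be generated by $(x_l,i_l)_{1\le l\le k}$, and put
\[
J_k=[n]\setminus\{i_1,\dots,i_k\},\qquad Y_k=Y_{J_k}(x_k),\qquad \beta_k=\beta(x_k).
\]
Given $\mathcal F_k$, the times $\tau_j$, $j\in J_k$, are independent with density $q/R(x_k)$ on $(x_k,\alpha)$. So $Y_k$ is the conditional expectation of the product of the last $n-k$ factors, and the tower property gives
\begin{equation}\label{eq:tower}
Y_{k-1}=\E\big[\,Y_k\,(I-2\beta_kQ_{i_k})\,\big|\,\mathcal F_{k-1}\big].
\end{equation}
Let $w_k=v(x_k)$ and $z_k=Q_{i_k}w_{k-1}=u_{i_k}(x_k)$, so that $w_k=w_{k-1}-\beta_kz_k$. Since $I-Y_k$ is self-adjoint and positive,
\begin{align*}
&\scalar{\big(I-Y_k(I-2\beta_kQ_{i_k})\big)w_{k-1}}{w_{k-1}}\\
&\qquad=2\beta_k\norm{z_k}^2+\scalar{(I-Y_k)(w_k-\beta_kz_k)}{w_k+\beta_kz_k}\\
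&\qquad=2\beta_k\norm{z_k}^2+\scalar{(I-Y_k)w_k}{w_k}-\beta_k^2\scalar{(I-Y_k)z_k}{z_k}\\
&\qquad\le2\beta_k\norm{z_k}^2+\scalar{(I-Y_k)w_k}{w_k}.
\end{align*}
The vector $w_{k-1}$ is $\mathcal F_{k-1}$-measurable. By \eqref{eq:tower}, the left-hand side therefore has expectation $\E\scalar{(I-Y_{k-1})w_{k-1}}{w_{k-1}}$. We sum over $k$ and use $Y_0=S$, $w_0=f$ and $Y_n=I$. This gives
\[
\scalar{(I-S)f}{f}\le\sum_{i=1}^n\E\big[2\beta(\tau_i)\norm{u_i(\tau_i)}^2\big]=\int_0^\alpha h(x)\,\dint x ,
\]
where the equality holds because $u_i$ is independent of $\tau_i$ and $2\beta q=1$.
\end{proof}

This proof works for every density $q\ge1/2$. For $\alpha=1$ and the uniform density one has $\beta=1/2$ and $\norm{w_{k-1}}^2-\norm{w_k}^2=\frac34\norm{z_k}^2$. Then $\int h\le\frac43\norm f^2$, which is the bound of \cite{SLY20}. With the density of Lemma~\ref{lem:density} one can do better.

\begin{lemma}\label{lem:second}
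We have $\int_0^\alpha h(x)\,\dint x\le m_1\big(s^2\norm f^2+c\,h(0)\big)$.
\end{lemma}

\begin{proof}
Let $g_i(x)=e^{tx/2}u_i(x)$ and
\[
Z(x)=sf-\sum_{i:\,\tau_i\le x}g_i(\tau_i).
\]
The lemma will follow from $\E\norm{Z(\alpha)}^2\ge0$. Put $W(x)=2q(x)e^{tx/2}$ and $\gamma=2q'+tq$. Then $W'(x)=\gamma(x)e^{tx/2}$ and $W(0)=s+c$. The function $v$ is piecewise constant, and its jump at $\tau_i$ is $-\beta(\tau_i)u_i(\tau_i)=-g_i(\tau_i)/W(\tau_i)$. Summation by parts gives
\[
Z(x)=W(x)v(x)-cf-\int_0^xW'(y)\,v(y)\,\dint y .
\]
Since $v$ and $v_i$ agree before time $\tau_i$, it follows that
\[
Q_iZ(\tau_i-)=2q(\tau_i)\,g_i(\tau_i)-c\,g_i(0)-\int_0^{\tau_i}\gamma(y)\,g_i(y)\,\dint y .
\]
The vector $g_i(\tau_i)$ lies in the range of $Q_i$. So the jump of $\norm Z^2$ at $\tau_i$ equals $\norm{g_i(\tau_i)}^2-2\scalar{Q_iZ(\tau_i-)}{g_i(\tau_i)}=D_i(\tau_i)$, where
\[
D_i(x)=(1-4q(x))\norm{g_i(x)}^2+2c\scalar{g_i(0)}{g_i(x)}
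+2\int_0^x\gamma(y)\scalar{g_i(y)}{g_i(x)}\,\dint y .
\]
The process $D_i$ is independent of $\tau_i$. Therefore
\begin{equation}\label{eq:square}
0\le\E\norm{Z(\alpha)}^2=s^2\norm f^2+\sum_{i=1}^n\E\int_0^\alpha D_i(x)\,q(x)\,\dint x .
\end{equation}
We apply $2\scalar ab=\norm a^2+\norm b^2-\norm{a-b}^2$ to both inner products in $D_i$. By Fubini's theorem,
\begin{equation}\label{eq:D}
\int_0^\alpha D_i(x)\,q(x)\,\dint x=c\norm{g_i(0)}^2+\int_0^\alpha\omega(x)\norm{g_i(x)}^2\,\dint x-V_i ,
\end{equation}
where
\begin{align*}
\omega(x)&=q(x)\Big(1-4q(x)+c+\int_0^x\gamma(y)\,\dint y\Big)+\gamma(x)R(x),\\
V_i&=c\int_0^\alpha\norm{g_i(x)-g_i(0)}^2q(x)\,\dint x
+\int_0^\alpha\!\!\int_0^x\norm{g_i(x)-g_i(y)}^2\gamma(y)\,q(x)\,\dint y\,\dint x .
\end{align*}
We have $\int_0^x\gamma=2q(x)-2q(0)+t(1-R(x))=2q(x)-1-c-tR(x)$. Hence Lemma~\ref{lem:density}(a) gives
\[
\omega=q\,(-2q-tR)+(2q'+tq)R=-2q^2+2q'R=-\frac{e^{-tx}}{m_1}.
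\]
Next, let $\bar g_i=\int_0^\alpha g_i(x)q(x)\,\dint x$. Then
\begin{align*}
\int_0^\alpha\!\!\int_0^x\norm{g_i(x)-g_i(y)}^2q(y)\,q(x)\,\dint y\,\dint x
&=\int_0^\alpha\norm{g_i(x)-\bar g_i}^2q(x)\,\dint x\\
&\le\int_0^\alpha\norm{g_i(x)-g_i(0)}^2q(x)\,\dint x .
\end{align*}
By Lemma~\ref{lem:density}(b) and (d) we have $c\ge0$ and $\gamma\ge-cq$, so this implies $V_i\ge0$. Finally, $\sum_i\E\norm{g_i(x)}^2=e^{tx}h(x)$. Inserting \eqref{eq:D} into \eqref{eq:square}, we obtain
\[
0\le s^2\norm f^2+c\,h(0)-\frac1{m_1}\int_0^\alpha h(x)\,\dint x .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T_i=I-\alpha Q_i$ with orthogonal projections $Q_i$, the last two lemmas give $I-S\le s^2m_1I+cm_1N$. By \eqref{eq:phi} and Lemma~\ref{lem:density}(b), this is \eqref{eq:main}.

In general, $A_i=(I-T_i)/\alpha$ has its spectrum in $[0,1]$. By the spectral theorem, $A_i$ is within distance $1/k$ in norm of $\frac1k\sum_{j=1}^k\mathbf 1_{[j/k,1]}(A_i)$, which is an average of orthogonal projections. Both sides of \eqref{eq:main} are continuous in $(A_1,\dots,A_n)$ and affine in each $A_i$ separately. So \eqref{eq:main} passes to such averages and then to the limit.

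The last two assertions are the cases $s=s_\alpha$ and $s=0$.
\end{proof}

\section{Applications}

In this section $\pi$ is a probability measure on $\R^d$ with a possibly unnormalized Lebesgue density $\rho$. A density on a subset of $\R^d$ is extended by zero. Inner products and norms of functions are those of $L_2(\pi)$. On $\R^d$ we write $x\cdot y$ and $|x|$.

\subsection{Hit-and-run and Gibbs sampler}

For a unit vector $\theta$, the move in direction $\theta$ has the Markov operator
\[
P_\theta f(x)=\frac{\int_\R f(x+r\theta)\,\rho(x+r\theta)\,\dint r}{\int_\R\rho(x+r\theta)\,\dint r}.
\]
On the $\pi$-null set where the denominator is zero or infinite, the chain stays where it is. The operator $P_\theta$ is the conditional expectation given the component of $x$ orthogonal to $\theta$. Hence it is an orthogonal projection, cf.\ \cite[Section~3.1]{RU13}.

Let $(\theta_1,\dots,\theta_n)$ be random unit vectors that are \emph{exchangeable}, i.e., their joint law is invariant under permutations. We compare a single move with a whole sweep,
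\[
P=\E\,P_{\theta_1}\qquad\text{and}\qquad\wh P=\E\,P_{\theta_n}\cdots P_{\theta_1}.
\]
For the columns of a Haar distributed orthogonal matrix we get $(P,\wh P)=(H,\wh H)$. For the standard basis $e_1,\dots,e_d$ in uniformly random order we get $(P,\wh P)=(G,\wh G)$. In both cases $n=d$.

\begin{corollary}\label{cor:sweep}
For every density and all exchangeable directions $\theta_1,\dots,\theta_n$, the operator $\wh P$ is self-adjoint, and
\begin{equation}\label{eq:profile}
\scalar{(I-\wh P)f}{f}\le\varphi\big(\min\{n\scalar{(I-P)f}{f},\,s_1\}\big)
\end{equation}
whenever $\norm f=1$. In particular, $\spec(\wh P)\subset[1-\kappa,1]$ and
\[
\gap(\wh P)\le\varphi\big(\min\{n\gap(P),\,s_1\}\big)\le(e-1)\,n\gap(P).
\]
\end{corollary}

\begin{proof}
By exchangeability, $\wh P=\E\Sym(P_{\theta_1},\dots,P_{\theta_n})$ and $\E\sum_i(I-P_{\theta_i})=n(I-P)$. We take expectations in \eqref{eq:main} with $\alpha=1$ and choose $s=\min\{n\scalar{(I-P)f}{f},s_1\}$. Then the term containing $\varphi'(s)$ vanishes on $f$, and \eqref{eq:profile} follows. For the remaining claims, note that $\varphi$ is continuous and increasing on $[0,s_1]$, and that $\varphi(s)\le\min\{\kappa,(e-1)s\}$.
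\end{proof}

\subsection{Gaussian densities}\label{sec:gauss}

We now show that these bounds cannot be improved uniformly in the dimension. For $d\ge2$ and $s>0$ let
\[
w=\frac1{\sqrt d}(1,\dots,1),\qquad C=I+t\,ww^{\mathsf T},\qquad
\rho(x)=\exp\Big(-\frac12\,x\cdot Cx\Big),
\]
where again $t=s-1$. The eigenvalues of $C$ are $1$ and $s$. The function $f(x)=\sqrt s\,(w\cdot x)$ has mean zero and norm one.

\begin{theorem}\label{thm:sharp}
For this density, let $(P,\wh P)$ be either $(H,\wh H)$ or $(G,\wh G)$.
\begin{enumerate}
\item[(a)] The function $f$ is an eigenfunction of $\wh P$. If $s>1$, its eigenvalue is negative.
\item[(b)] For fixed $s>0$ and $d\to\infty$, we have $d\,\scalar{(I-P)f}{f}\to s$ and $\scalar{(I-\wh P)f}{f}\to\varphi(s)$. In particular, $\min\spec(\wh P)\to1-\kappa$ for $s=s_1$.
\item[(c)] For fixed $s\in(0,1/25]$ and $d\to\infty$, we have $d\gap(P)\to s$ and $\gap(\wh P)\to\varphi(s)$.
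\end{enumerate}
\end{theorem}

Since $\varphi(s)/s\to e-1$ as $s\to0$, part (c) shows that the factor $e-1$ is optimal for both algorithms.

\begin{proof}
We begin with facts that hold for every positive definite $C$. For $u\in\R^d$ put $f_u(x)=Cu\cdot x$ and $|u|_C^2=Cu\cdot u$. Then $\scalar{f_u}{f_v}=Cu\cdot v$. The mean of a move from $x$ in direction $\theta$ is
\[
M_\theta x=x-\frac{\theta\cdot Cx}{\theta\cdot C\theta}\,\theta ,
\]
and $M_\theta$ is an orthogonal projection with respect to $|\cdot|_C$. Hence
\begin{equation}\label{eq:linear}
P_\theta f_u=f_{M_\theta u}.
\end{equation}

In our example $f=f_w/\sqrt s$. The operator $\wh P$ preserves the linear functions and commutes with permutations of the coordinates. The only permutation invariant linear functions are the multiples of $f$, so $f$ is an eigenfunction.

Fix an orthonormal basis $\theta_1,\dots,\theta_d$. Put $w_k=w\cdot\theta_k$ and $a_k=w_k^2$, so that $\sum_ka_k=1$ and $\theta_k\cdot C\theta_k=1+ta_k$. Let $u_0=w$, $u_k=M_{\theta_k}u_{k-1}$ and $r_k=1+t\,(w\cdot u_k)$. Since $u_{k-1}-w$ is orthogonal to $\theta_k$, we have $\theta_k\cdot Cu_{k-1}=w_kr_{k-1}$. Therefore
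\begin{equation}\label{eq:rec}
w\cdot u_k=w\cdot u_{k-1}-\frac{a_k\,r_{k-1}}{1+ta_k},
\qquad
r_k=r_{k-1}\Big(1-\frac{ta_k}{1+ta_k}\Big),\qquad r_0=s .
\end{equation}
By \eqref{eq:linear} we have $\scalar{P_{\theta_d}\cdots P_{\theta_1}f}{f}=w\cdot u_d$. We obtain
\begin{equation}\label{eq:explicit}
\begin{split}
\scalar{P_{\theta_d}\cdots P_{\theta_1}f}{f}&=\frac1t\Big(\frac{s}{\prod_k(1+ta_k)}-1\Big),\\
\sum_{k=1}^d\scalar{(I-P_{\theta_k})f}{f}&=\sum_{k=1}^d\frac{s\,a_k}{1+ta_k}.
\end{split}
\end{equation}
For $t=0$ the first expression is to be read as $0$.

For the Gibbs sampler, $a_k=1/d$. For hit-and-run, $(w_1,\dots,w_d)$ is uniform on the unit sphere. In both cases all $a_k$ are positive almost surely. If $t>0$, then $\prod_k(1+ta_k)>1+t=s$, and (a) follows.

In both cases we also have $\E\sum_ka_k^2\le3/d$, so $\max_ka_k\to0$ in probability. Hence the expressions in \eqref{eq:explicit} converge in probability to $1-\varphi(s)$ and to $s$. They are bounded in absolute value by $1$ and by $\max\{1,s\}$, respectively. So their expectations converge as well. Together with Corollary~\ref{cor:sweep}, this proves (b).

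For (c) we bound $\wh P$ on the orthogonal complement of $1$ and $f$. Now $-1<t<0$. Let $M=M_{\theta_d}\cdots M_{\theta_1}$. Start from an arbitrary $u_0=u$ and write $u_k=M_{\theta_k}u_{k-1}=u_{k-1}-\xi_k\theta_k$. By Pythagoras' theorem,
\[
\Delta^2:=|u|_C^2-|Mu|_C^2=\sum_j(1+ta_j)\,\xi_j^2\ge\sum_j(1-a_j)\,\xi_j^2 .
\]
From $\theta_k\cdot Cu_k=0$ we get
\begin{equation}\label{eq:coord}
\theta_k\cdot CMu=-tw_k\sum_{j>k}w_j\xi_j,\qquad
\theta_k\cdot Cu=(1+ta_k)\,\xi_k+tw_k\sum_{j<k}w_j\xi_j .
\end{equation}
Let $b=CMu$ and $p_j=\sum_{k<j}a_k$. Then $p_j\le1-a_j$ and $\sum_ja_jp_j\le1/2$. The first identity in \eqref{eq:coord} and the Cauchy--Schwarz inequality give
\[
|b|^2\le\sum_ka_k\sum_{j>k}\xi_j^2=\sum_jp_j\xi_j^2\le\Delta^2,
\qquad
(b\cdot w)^2\le\Big(\sum_jp_jw_j\xi_j\Big)^2\le\frac{\Delta^2}2 .
\]
It follows that
\[
|Mu|_C^2=b\cdot C^{-1}b\le|b|^2+\frac{(b\cdot w)^2}{s}\le\Big(1+\frac1{2s}\Big)\Delta^2 .
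\]
By the definition of $\Delta$, the operator norm of $M$ with respect to $|\cdot|_C$ thus satisfies
\begin{equation}\label{eq:normM}
\norm M_C^2\le\frac{1+2s}{1+4s}.
\end{equation}
In the second identity in \eqref{eq:coord}, each of the two summands defines a vector of length at most $\Delta$, by the same estimates. Hence $|Cu|\le2\Delta$. If $u\cdot w=0$, then $Cu=u$ and $|u|_C=|u|$, and we conclude that
\begin{equation}\label{eq:perp}
|Mu|_C^2\le\tfrac34\,|u|_C^2 .
\end{equation}

For the non-linear functions we use the Wiener chaos decomposition of $L_2(\pi)$, see \cite[Chapters~2 and~4]{Ja97}. Its $k$th summand is the $k$th symmetric tensor power of the space of linear functions. The conditional expectation given a subspace of linear functions acts on this summand as the $k$th tensor power of the orthogonal projection onto the subspace. So $P_{\theta_d}\cdots P_{\theta_1}$ preserves each summand and has norm at most $\norm M_C^k$ on the $k$th one.

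We use \eqref{eq:perp} for $k=1$ and \eqref{eq:normM} for $k\ge2$, and average over the basis. On the orthogonal complement of $1$ and $f$, the norm of $\wh P$ is then at most
\[
\max\Big\{\frac{\sqrt3}2,\;1-\frac{2s}{1+4s}\Big\}.
\]
For $s\le1/25$ this number is smaller than $1-(e-1)s$, and hence smaller than $1-\varphi(s)$. By (b), $\gap(\wh P)$ is therefore attained at $f$ for large $d$, and it converges to $\varphi(s)$. Finally, (b) gives $\limsup d\gap(P)\le s$. Corollary~\ref{cor:sweep} gives $\liminf d\gap(P)\ge s$, because $\varphi$ is strictly increasing on $[0,s_1]$.
\end{proof}

\subsection{Slice sampler and Metropolis algorithm}

Theorem~\ref{thm:main} does not require the updates to be projections. By \cite[Section~3.3]{RU13}, a slice sampler is positive if its kernels on the level sets of $\rho$ are positive and reversible with respect to the uniform distributions. By \cite[Section~3.4]{RU13}, a Metropolis algorithm on a bounded set is positive if its proposal is positive and reversible with respect to the uniform distribution.

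Let $T_1,\dots,T_n$ be operators of these types for the same $\pi$, for instance one for each coordinate. Then $0\le T_i\le I$. The sweep in uniformly random order has the operator $S=\Sym(T_1,\dots,T_n)$, and the theorem with $\alpha=1$ gives
\[
\spec(S)\subset[1-\kappa,1]\qquad\text{and}\qquad
\gap(S)\le(e-1)\,n\,\gap\Big(\frac1n\sum_{i=1}^nT_i\Big).
\]

\subsection{Lazy and over-relaxed updates}

The constant $1-\kappa_\alpha$ in Theorem~\ref{thm:main} is optimal for every $\alpha\in(0,2)$, even among Markov operators. To see this, take the Gaussian density of Subsection~\ref{sec:gauss} with $s=s_\alpha$.

For $\alpha\le1$, let $T_j=(1-\alpha)I+\alpha P_{e_j}$. For $\alpha>1$, let $T_j$ be Adler's over-relaxed update \cite{Ad81}. It replaces $x_j$ by
\[
m+(1-\alpha)(x_j-m)+\sqrt{\alpha(2-\alpha)}\,\sigma\,\zeta ,
\]
where $m$ and $\sigma^2$ are the conditional mean and variance of $x_j$ given the other coordinates, and $\zeta$ is an independent standard normal variable. On each line this is the Mehler operator, whose eigenvalues are $(1-\alpha)^k$, $k\ge0$.

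In both cases $T_j$ is self-adjoint with $(1-\alpha)I\le T_j\le I$, and it acts on linear functions as $I-\alpha(I-P_{e_j})$. So \eqref{eq:rec} holds with $a_k=1/d$ and with both fractions multiplied by $\alpha$. For $S=\Sym(T_1,\dots,T_d)$ and $d\to\infty$ we get
\[
\scalar{(I-S)f}{f}=\frac st\bigg(1-\Big(1-\frac{\alpha t}{d+t}\Big)^d\bigg)
\;\longrightarrow\;\varphi_\alpha(s_\alpha)=\kappa_\alpha .
\]

Since $\kappa_\alpha>1$, no fixed holding probability below one for the single updates makes the sweep positive in all dimensions. For the usual lazy updates, $\alpha=1/2$, the optimal lower bound is $1-\kappa_{1/2}=-0.109\ldots$.

One may instead skip the whole sweep with probability $\varepsilon$. By Corollary~\ref{cor:sweep} and Theorem~\ref{thm:sharp}, the operator $\varepsilon I+(1-\varepsilon)\wh H$ is positive for all dimensions and densities if and only if
\[
\varepsilon\ge1-\frac1\kappa=0.2298\ldots.
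\]
The same holds for $\wh G$.

\subsection{Forward or backward scan}

Finally, we show that exchangeability in Corollary~\ref{cor:sweep} cannot be replaced by invariance under reversal of the order, although the latter suffices for self-adjointness. Consider the Gibbs sampler that runs through the coordinates forwards or backwards with equal probability,
\[
F=\tfrac12\big(P_{e_d}\cdots P_{e_1}+P_{e_1}\cdots P_{e_d}\big).
\]
For $d\ge2$, let $V$ be the $2\times d$ matrix whose $k$th column is $(-\sin(k\pi/d),\cos(k\pi/d))$. Take the Gaussian density with $C=V^{\mathsf T}V+\delta I$, $\delta>0$, and choose $u$ with $Vu=(1,0)$.

In the limit $\delta\to0$ we have $VM_{e_k}=L_kV$, where $L_k$ is the orthogonal projection of $\R^2$ onto the line at angle $k\pi/d$. The product $L_d\cdots L_1$ maps $(1,0)$ to $(-\cos^d(\pi/d),0)$. By \eqref{eq:linear},
\[
\lim_{\delta\to0}\frac{\scalar{Ff_u}{f_u}}{\norm{f_u}^2}=-\cos^d(\pi/d),
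\]
which tends to $-1$ as $d\to\infty$. So for this sampler no dimension-free bound better than $-1$ is possible.

\end{document}
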